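# OPTIMAL ACCURACY OF A MATRIX-FREE NEWTON STEP FOR JACOBIANS WITH A FIXED MINIMAL POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately a Newton equation can be solved from $n$ evaluations of a smooth function, each in error by at most $\varepsilon$. The Jacobian is an unknown rotation of sufficiently many copies of a fixed non-singular matrix. Its minimal polynomial has degree $s$ and the right-hand side has grade $m\ge2$. As $\varepsilon\to0$, the best residual that any adaptive, randomized method can guarantee has the exact order $\varepsilon^{q/(q+1)}$, where $q=\max\{\lfloor n/(m-1)\rfloor,\ n-m-s+2\}$. On these problems, one of two versions of GMRES is therefore optimal to within $p$ evaluations: differences of order $p$ are used either at every step or only at the restart. We also construct stiff non-linear systems on which a similar cost is needed merely to halve the residual.

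KEY WORDS: non-linear problem; approximate Jacobian; finite differences; restarting; lower bound

## 1. INTRODUCTION

Matrix-free Newton methods replace products with the Jacobian by difference quotients.[1,2] If the function is evaluated with an error $\varepsilon$, a quotient of order $p$ costs $p$ evaluations and has an error $O(\varepsilon^{p/(p+1)})$ (see e.g. Reference 3). Choquet and Erhel[4] analysed restarted GMRES[5] in this setting. They compared two uses of a second-order quotient: at every step, which doubles the work, or only at each restart. They recommended the latter, which had also been studied by Turner and Walker.[6]

We ask whether some other use of the evaluations can do better. A method could share points between directions, correct earlier products or abandon Krylov subspaces altogether.

The theory of inexact Krylov methods[7,8] gives sufficient accuracies for the products of particular algorithms, so it does not answer this question. Lower bounds for all linear solvers go back to Nemirovsky[9] and have recently been proved for randomized solvers.[10,11] They count exact products, and hence do not measure the cost of making a product accurate. We know of no earlier lower bound on this cost over a whole linear solve.

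Here we find the cost exactly when the minimal polynomials are fixed, the dimension is large and $\varepsilon$ tends to zero. Suppose that exact GMRES terminates after $m\ge2$ steps for the given right-hand side, and after $s$ steps for the worst one. To reach a residual $\varepsilon^\beta$ with $(p-1)/p<\beta<p/(p+1)$, the necessary and sufficient number of evaluations, besides the one at the current iterate, is

$$n_p=\min\{\,p(m-1),\ m+s-2+p\,\}.\tag{1}$$

The two terms correspond to the two strategies of Reference 4, extended to order $p$ and to cycles of unequal length. In particular, any improvement on the order $\sqrt\varepsilon$ at least doubles the cost. Accurate restarts save work only if $p\ge3$ and $s$ is small enough.

We give two complements. The first concerns the non-linear problem with the fixed tolerance $1/2$, for a family of stiff Jacobians. The second shows, for a family of orthogonal Jacobians, that a cost proportional to $pm$ persists when $m$ grows like a small power of $1/\varepsilon$.

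Section 2 defines the problems and methods, and Section 3 proves the upper bounds. Section 4 derives constraints that every method must satisfy. The lower bounds follow in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the induced operator norm. For a polynomial $f$, $|f|$ is the Euclidean norm of its coefficients. We set $\eta_p=\varepsilon^{p/(p+1)}$, with $0<\varepsilon\le1$.

## 2. PROBLEMS AND METHODS

### 2.1. The class of problems

The current Newton iterate is placed at the origin, and $J$ is the Jacobian of $F$ there. A constant $\gamma>0$ is fixed throughout.

Let $A$ be a real matrix of order $a$, let $v\in\mathbb R^a$ be a unit vector and let $\omega>0$. For $N=aD$ we identify $\mathbb R^N$ with the $a\times D$ matrices, under the Frobenius norm. Fix a unit vector $e\in\mathbb R^D$ and put

$$J_0u=Au,\qquad r=\omega ve^{\mathrm T}.$$

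Thus $J_0$ consists of $D$ copies of $A$.

*Definition 1*

The class $\mathcal P(A,v,\omega)$ consists of the smooth maps $F$ from the closed unit ball of $\mathbb R^N$ to $\mathbb R^N$ whose derivatives of every order $\ge2$ have norm at most $\gamma$, and which satisfy

$$J=QJ_0Q^{\mathrm T},\qquad F(0)=-Qr$$

for some orthogonal map $Q$ of $\mathbb R^N$.

*Definition 2*

An evaluation at $u$ returns a vector $\tilde F(u)$ within $\varepsilon$ of $F(u)$. A *method with $n$ evaluations* receives $\tilde F(0)$ free, evaluates at $n$ points of the unit ball and returns a vector $\delta$. Each choice is a measurable function of the previous answers and of a random seed. The method *reaches the tolerance* $\xi$ on a class if, for every $F$ in the class and every sequence of errors of norm at most $\varepsilon$,

$$\|F(0)+J\delta\|\le\xi\|F(0)\|$$

with probability at least $1/2$.

The method may know all the parameters of the class. Its other arithmetic is exact and free, and its storage is unlimited.

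From now on $B$ is a non-singular matrix and $b$ a unit vector. Let $\chi$ be the minimal polynomial of $B$, and let $\psi$ be the polynomial of least degree with $\psi(B)b=0$. We normalize them by $\chi(0)=\psi(0)=1$. Their degrees are $s$ and $m$, and we assume $m\ge2$; necessarily $m\le s$. By minimality there is $\Lambda\ge1$ such that every polynomial $f$ satisfies

$$|f\bmod\chi|\le\Lambda\|Bf(B)\|,\qquad |f\bmod\psi|\le\Lambda\|f(B)b\|.\tag{2}$$

### 2.2. Two strategies

Choose $c_0,\dots,c_p$ so that $\sum_jc_jf(j)=f'(0)$ for all polynomials of degree at most $p$. For a unit vector $x$ define

$$\operatorname{appr}_p(Jx)=\frac1\tau\sum_{j=0}^pc_j\tilde F(j\tau x),\qquad \tau=\frac{\varepsilon^{1/(p+1)}}p,$$

and extend this definition to all $x$ by scaling. The cost is $p$ evaluations. By Taylor's formula,

$$\|\operatorname{appr}_p(Jx)-Jx\|=O(\tau^p+\varepsilon/\tau)\|x\|=O(\eta_p)\|x\|.\tag{3}$$

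For $p=2$ the centred quotient has the same cost and order, and may be used instead.

Let CYCLE$(r_0,k,p)$ be the result of $k$ steps of matrix-free GMRES for $J\delta=r_0$, started from zero and using $\operatorname{appr}_p$. The cycle stops earlier in case of breakdown.

*Algorithm. FULL(p)*

```
* order p at every step; pm evaluations
δ := CYCLE(−F̃(0), m, p);
```

*Algorithm. RESTART(p)*

```
* order p at the restart only; m + s + p evaluations
δ₁ := CYCLE(−F̃(0), m, 1);
r₁ := −F̃(0) − appr_p(J δ₁);
δ  := δ₁ + CYCLE(r₁, s, 1);
```

## 3. CONVERGENCE ANALYSIS OF THE TWO STRATEGIES

The estimates of this section follow the arguments of References 1, 4 and 6.

*Lemma 1*

Let $\delta=\mathrm{CYCLE}(r_0,k,p)$. Suppose that the products have errors at most $\sigma$, with $\sqrt k\,\sigma\|J^{-1}\|\le1/2$. There is a matrix $\tilde J$ with $\|\tilde J-J\|\le\sqrt k\,\sigma$ such that, for every polynomial $f$ of degree at most $k$ with $f(0)=1$,

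$$\|\delta\|\le2\|J^{-1}\|\|r_0\|,\qquad \|r_0-J\delta\|\le\|f(\tilde J)r_0\|+2\sqrt k\,\sigma\|J^{-1}\|\|r_0\|.$$

*Proof.* Let $V$ contain the Arnoldi vectors and $\Sigma$ the errors in their products. The computed products are exact for $\tilde J=J+\Sigma V^{\mathrm T}$, so the cycle is exact GMRES for $\tilde J$, as in Proposition 1 of Reference 4. Hence $\|r_0-\tilde J\delta\|\le\|f(\tilde J)r_0\|$. Moreover, $\tilde J\delta$ is an orthogonal projection of $r_0$ and $\|\tilde J^{-1}\|\le2\|J^{-1}\|$. Both bounds follow. □

*Proposition 1*

On $\mathcal P(B,b,1)$, FULL($p$) and RESTART($p$) give a residual $O(\eta_p)$ as $\varepsilon\to0$. A deterministic method that uses $\psi$ and $\chi$ obtains this order with $n_p$ evaluations. The constants do not depend on $D$.

*Proof.* Since $\psi(J)F(0)=0$, Lemma 1 with $f=\psi$ proves the claim for FULL($p$). It also shows that $\delta_1$ is bounded and has residual $O(\eta_1)$. By (3), $r_1$ differs from this residual by $O(\eta_p)$. Lemma 1 with $f=\chi$ shows that the second cycle solves its equation with residual $O(\eta_1\|r_1\|)=O(\varepsilon)$. This proves the claim for RESTART($p$).

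The polynomials $g_\psi=(1-\psi)/z$ and $g_\chi=(1-\chi)/z$ have degrees $m-1$ and $s-1$. They satisfy $g_\psi(J)F(0)=J^{-1}F(0)$ and $g_\chi(J)=J^{-1}$. Replace the cycles by Horner's rule for these polynomials, with approximate products. The same estimates follow from (3), and each cycle uses one product fewer. □

## 4. APPROXIMATION OF THE JACOBIAN BY AN ARBITRARY METHOD

### 4.1. Number of accurate directions

*Remark 1*

A lower bound cannot simply charge two evaluations for an accurate product and one for a rough product. Take unit vectors $x,y$ and evaluate at $\tau(x+ty)$ and $\tau(-x+ty)$, with $\tau=\varepsilon^{2/5}$ and $t=\varepsilon^{1/5}$. The difference gives $Jx$ with error $O(\varepsilon^{3/5})$, which is better than first order. The sum gives $Jy$ with error $O(\varepsilon^{1/5})$ at no further cost.

Nevertheless, $n$ points can improve on the order $\eta_{p-1}$ in at most $n/p$ independent directions. In the next statement, the expression in parentheses represents the evaluation and truncation errors of the difference formula with weights $h_k$.

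*Proposition 2*

Let $x_1,\dots,x_n$ be vectors in a Euclidean space and let $p\ge1$. There is a subspace $W$ of dimension at most $n/p$ such that, for all $h\in\mathbb R^n$,

$$\operatorname{dist}\Big(\sum_kh_kx_k,\,W\Big)\le\frac{(n+1)^{p-1}}{\eta_{p-1}}\Big(\varepsilon\sum_k|h_k|+\sum_{d=2}^p\Big\|\sum_kh_kx_k^{\otimes d}\Big\|\Big).$$

The proof combines the maximal volume principle[12] with the covering of independent sets by hyperplanes, a device from polynomial interpolation.[13]

*Proof.* Put $t=\varepsilon^{1/p}$ and $I_0=\{1,\dots,n\}$. For a set $S$ of indices, let $\operatorname{vol}(S)$ be the $\#S$-dimensional volume spanned by its vectors, with $\operatorname{vol}(\emptyset)=1$. For $j=1,\dots,p$ choose $S_j\subset I_{j-1}$ maximizing $\operatorname{vol}(S)/t^{\#S}$. Set $I_j=I_{j-1}\setminus S_j$, and let $W_j$ be the span of the vectors of $S_j$.

Removing, adding or exchanging one index gives, respectively, three properties.

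1. Each vector of $S_j$ is at distance at least $t$ from the span of the others.
2. Each vector of $I_{j-1}$ is at distance at most $t$ from $W_j$.
3. The orthogonal projection on $W_j$ of a vector of $I_{j-1}$ has coordinates of modulus at most one in the basis $S_j$.

Let $\lambda_j(x)$ be the sum of the coordinates of the projection of $x$ on $W_j$. This linear form equals one on $S_j$. Its norm is at most $n/t$ by property 1, and its modulus on $I_{j-1}$ is at most $n$ by property 3.

The sets $S_j$ are disjoint, so some $S_j$ has at most $n/p$ elements. Take $W=W_j$. For a unit vector $w\perp W$ consider

$$P(x)=(w^{\mathrm T}x)\prod_{i<j}\big(1-\lambda_i(x)\big).$$

This polynomial vanishes on $S_1,\dots,S_{j-1}$. On the remaining vectors, property 2 gives $|P(x_k)|\le t(n+1)^{p-1}$. We can also write

$$P(x)=w^{\mathrm T}x+\sum_{d=2}^p\langle P_d,x^{\otimes d}\rangle,\qquad \|P_d\|\le\binom{j-1}{d-1}\Big(\frac nt\Big)^{d-1}\le(n+1)^{p-1}t^{1-p}.$$

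Evaluate at $x_k$, multiply by $h_k$ and sum. Since $t=\varepsilon/\eta_{p-1}$ and $t^{1-p}=1/\eta_{p-1}$, the stated bound holds for $|w^{\mathrm T}\sum_kh_kx_k|$. Maximizing over $w$ ends the proof. □

### 4.2. Reduction to a polynomial

We now take account of the order in which the evaluations are made.

*Definition 3*

For a polynomial $g$, the $s\times m$ matrix $\Delta(g)$ is defined by

$$\frac{g(z)-g(w)}{z-w}\equiv\sum_{j=0}^{s-1}\sum_{i=0}^{m-1}\Delta_{ji}(g)\,z^jw^i\pmod{\chi(z),\ \psi(w)}.$$

For $0\le j<s$ and $0\le i<m$, its *corner* $\Delta^{j,i}(g)$ is obtained by deleting the first $j$ rows and the first $i$ columns.

*Proposition 3*

Let $A=\operatorname{diag}(B,B')$ have order $a$, and let $v=(\kappa b,b')$ be a unit vector with $\kappa\ge1/2$. The second blocks may be absent. Let $p\ge1$ and $D\ge40a(3n+1)$. If a method with $n$ evaluations reaches $\xi$ on $\mathcal P(A,v,\omega)$, there is a polynomial $g$ of degree at most $n$ such that

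(C1) $\|v-Ag(A)v\|\le2\xi/\sqrt3$;

(C2) each corner $\Delta^{j,i}(g)$ is within $C\xi/\eta_{p-1}$ of a matrix of rank at most $\max(0,n-i-j)/p$;

(C3) $\|\Delta(g)\|\le C\xi/\varepsilon$.

Here $C$ is bounded by a polynomial in $N$ and $\Lambda$, and this polynomial depends only on $p$ and $\gamma$.

The proof uses a random problem and two lemmas. Put $\varphi(u)=(u^{\otimes2},\dots,u^{\otimes(p+1)})$ and

$$F_0(u)=-r+J_0u+\theta L\varphi(u),\qquad F(u)=QF_0(Q^{\mathrm T}u).$$

The value $F(0)$ is given exactly, and evaluation $k$ has the error $\theta\varepsilon QZ_k$. The matrix $L$ and the vectors $Z_k$ have standard Gaussian entries, $Q$ is uniformly distributed on the orthogonal group, and all are independent.

On the unit ball the derivatives of $\varphi$ are bounded in terms of $p$. Apply Markov's inequality to the sum of the squared entries of $L,Z_1,\dots,Z_n$. It gives $\theta>0$, with $1/\theta$ polynomially bounded in $N$, such that with probability at least $0.9$ the map $F$ belongs to the class and all errors have norm at most $\varepsilon$. The method therefore succeeds with probability at least $0.45$.

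Write the evaluation points as $Qu_1,\dots,Qu_n$ and the output as $Qu_{n+1}$. Answer $k$ is $Q(y_k-r)$, where

$$y_k=Au_k+\sigma_k,\qquad \sigma_k=\theta\big(L\varphi(u_k)+\varepsilon Z_k\big).\tag{4}$$

The first lemma uses rotational invariance in the manner of References 10 and 14.

*Lemma 2*

The run can be generated together with vectors $R_1,\dots,R_{n+1}$ and orthonormal vectors $o_1,\dots,o_n$ such that

$$u_k\in\operatorname{span}(r,y_1,\dots,y_{k-1},R_1,\dots,R_k),\qquad \varphi(u_k)\in\operatorname{span}(o_1,\dots,o_k),$$

for $k\le n+1$ and $k\le n$ respectively. The $3n+1$ vectors $R_k$, $Lo_k$, $Z_k$ are independent standard Gaussian vectors.

*Proof.* Fix the seed and expose the random data only when they are needed. Before step $k$, the map $Q$ has been exposed on the span $V$ of $r$ and the earlier $u_j,y_j$, and $L$ has been exposed on $o_1,\dots,o_{k-1}$. Each exposure is made in a direction determined by data already exposed. By orthogonal invariance, the conditional law of $Q$ is therefore uniform among its extensions, and the unexposed part of $L$ is an independent standard Gaussian matrix.

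The next point has the form $Qx+x'$, with $x\in V$ and $x'\perp QV$ both determined. Conditionally, $Q^{\mathrm T}x'$ is uniform on the sphere of radius $\|x'\|$ in $V^\perp$. We generate it by drawing a new Gaussian vector $R_k$, projecting it on $V^\perp$ and rescaling. We draw $R_k$ even when $x'=0$. The first inclusion follows by induction.

If $k\le n$, choose $o_k$ by the Gram–Schmidt process applied to $\varphi(u_k)$, taking any new orthogonal direction in case of dependence. Then expose $Lo_k$, $Z_k$ and $Qy_k$. Each of $R_k$, $Lo_k$, $Z_k$ is standard Gaussian conditionally on all that precedes it, which proves independence. □

For each outcome we can thus write

$$u_k=\alpha_kr+\sum_{j<k}T_{jk}y_j+(\text{a combination of }R_1,\dots,R_k).\tag{5}$$

Let $\mathcal R$ be the space of $a\times D$ matrices whose rows are combinations of the rows of the $R_k$. Define $\mathcal G$ in the same way from all $3n+1$ Gaussian vectors. Both spaces are invariant under left multiplication by $A$. Also $\sigma_k\in\mathcal G$.

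*Lemma 3*

There are polynomials $f_k,h_k$ for $1\le k\le n$, and $g$, with $\deg f_k\le k-1$, $\deg h_k\le n-k$ and $\deg g\le n$, such that

$$u_k\equiv f_k(A)r\pmod{\mathcal G},\qquad u_{n+1}\equiv g(A)r+\sum_kh_k(A)\sigma_k\pmod{\mathcal R},\tag{6}$$

$$\sum_kh_k(z)f_k(w)=\frac{g(z)-g(w)}{z-w}.\tag{7}$$

*Proof.* Let $T=(T_{jk})_{j,k\le n}$, which is strictly upper triangular. Put $t=(T_{j,n+1})_{j\le n}$ and $\alpha=(\alpha_k)_{k\le n}$. Define

$$f(w)^{\mathrm T}=\alpha^{\mathrm T}(I-wT)^{-1},\qquad h(z)=(I-zT)^{-1}t,\qquad g(z)=\alpha_{n+1}+z\alpha^{\mathrm T}h(z).$$

The degree bounds follow from triangularity. The first congruence follows from (4) and (5) by induction. For any $c\in\mathbb R^n$ the same equations give

$$\sum_kc_ky_k\equiv(\alpha^{\mathrm T}c)Ar+\sum_kc_k\sigma_k+A\sum_k(Tc)_ky_k\pmod{\mathcal R}.$$

Iterating from $c=t$ proves the second congruence. Finally, (7) follows from

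$$z(I-zT)^{-1}-w(I-wT)^{-1}=(z-w)(I-wT)^{-1}(I-zT)^{-1}.\qquad\square$$

*Proof of Proposition 3*

1. We first select an outcome. Let $\Gamma$ contain the $K=a(3n+1)$ rows of the Gaussian vectors of Lemma 2. It is a standard Gaussian $K\times D$ matrix. Its least singular value is at least $\sqrt D-\sqrt K-x$ with probability at least $1-\exp(-x^2/2)$.[15] Taking $x=3$, it is at least one with probability at least $0.98$.

The squared norm of the projection of $e$ on the row space of $\Gamma$ has mean $K/D\le1/40$. It is thus at most $1/4$ with probability at least $0.9$. We fix an outcome in which both events occur and the method succeeds.

Let $\Omega$ be $\Gamma$ with the extra first row $e^{\mathrm T}$. If $\|\lambda e+\Gamma^{\mathrm T}c\|=1$, then $|\lambda|\le2/\sqrt3$ and $\|c\|\le1+2/\sqrt3$. Hence the pseudo-inverse satisfies $\Omega\Omega^+=I$ and $\|\Omega^+\|\le3$. Its first column $e_*$ has norm at most $2/\sqrt3$.

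2. Right multiplication by $e_*$ annihilates $\mathcal G$ and sends $r$ to $\omega v$. Since

$$\|r-Au_{n+1}\|\le\xi\omega,\tag{8}$$

(6) gives (C1).

3. Next we bound the effect of the errors. By Lemma 2, $\sigma_k=\sum_GE_{Gk}G$, where $G$ runs through the $2n$ vectors $Lo_j,Z_j$. The coefficient matrix $E$ satisfies

$$\|Ec\|^2=\theta^2\Big(\Big\|\sum_kc_k\varphi(u_k)\Big\|^2+\varepsilon^2\|c\|^2\Big),\qquad c\in\mathbb R^n.\tag{9}$$

Put $q_G=\sum_kE_{Gk}h_k$. Multiply the residual in (8) on the right by the $a$ columns of $\Omega^+$ that correspond to $G$. By (6), the result is $-Aq_G(A)$. Its first diagonal block and (2) give $|q_G\bmod\chi|\le3\Lambda\xi\omega$.

Write $h_k\bmod\chi=\sum_{j<s}H_{jk}z^j$ and $H_j=(H_{jk})_{k\le n}$. The coefficient of $z^j$ in $q_G\bmod\chi$ is $(EH_j)_G$. Together with $\deg h_k\le n-k$, this shows that

$$\|EH_j\|\le3\sqrt{2n}\,\Lambda\xi\omega,\qquad H_{jk}=0\quad\text{for }k>n-j.\tag{10}$$

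4. Fix $i$ and $j$. Let $x_k$ be $\omega$ times the vector of coefficients of $w^i,\dots,w^{m-1}$ in $f_k\bmod\psi$. Then $x_k=0$ for $k\le i$. By (6), the first block of $u_ke_*$ is $\omega\kappa f_k(B)b$. Hence (2) gives a linear map $\Pi$, independent of $k$, with $x_k=\Pi u_k$ and $\|\Pi\|\le3\Lambda$. In particular,

$$\Big\|\sum_kc_kx_k^{\otimes d}\Big\|\le(3\Lambda)^d\Big\|\sum_kc_ku_k^{\otimes d}\Big\|.\tag{11}$$

By (7), the rows of $\omega\Delta^{j,i}(g)$ are the vectors $\sum_kH_{j'k}x_k$ with $j'\ge j$. Only the indices $i<k\le n-j$ contribute to these sums, or to the sums $\sum_kH_{j'k}x_k^{\otimes d}$.

Apply Proposition 2 to the vectors with these indices. By (9)–(11), all the rows lie within $C\xi\omega/\eta_{p-1}$ of one subspace of dimension at most $\max(0,n-i-j)/p$. This proves (C2), after enlarging $C$.

Finally, (9) and (10) give $\|H_j\|\le C\xi\omega/\varepsilon$, while $\|x_k\|\le3\Lambda$. Taking $i=j=0$ proves (C3). Since $n,s\le N$, all the constants have the stated polynomial bound. □

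## 5. LOWER BOUNDS

### 5.1. The Newton equation

We call a polynomial $g$ *admissible for $(n,p)$* if all its corners satisfy

$$\operatorname{rank}\Delta^{j,i}(g)\le\max(0,n-i-j)/p.$$

*Lemma 4*

The matrix $\Delta(g)$ depends linearly on $g$, and only on $g\bmod\chi\psi$. If $g$ is admissible for $(n,p)$ and this remainder has degree $d\ge1$, then

$$n\ge d+(p-1)\min(d,\ m,\ m+s-d).\tag{12}$$

*Proof.* Write $f[z,w]$ for a divided difference. The product rule gives

$$(\chi\psi f)[z,w]=\chi(z)\,(\psi f)[z,w]+\chi[z,w]\,\psi(w)f(w).$$

Thus $\Delta(\chi\psi f)=0$, and we may assume $\deg g=d<m+s$.

For $l<d$, the coefficient of $w^l$ in $g[z,w]$ has degree exactly $d-1-l$ in $z$. Reduction modulo $\psi(w)$ adds only terms of degree at most $d-1-m$ in $z$. The degree therefore remains $d-1-l$ for $l<\min(d,m)$. If also $l\ge d-s$, reduction modulo $\chi(z)$ leaves this coefficient unchanged.

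Put $i=\max(0,d-s)$, $j=d-\min(d,m)$ and $k=d-i-j$. Then $k=\min(d,m,m+s-d)\ge1$. The last non-zero entries of columns $i,\dots,i+k-1$ of $\Delta(g)$ lie in rows $j+k-1,\dots,j$ respectively. Hence $\Delta^{j,i}(g)$ has rank at least $k$. Admissibility gives $n\ge i+j+pk=d+(p-1)k$. □

*Theorem 1*

Fix $B$ of order $a$, $b$, $n\ge0$ and $D\ge40a(3n+1)$. Let $\xi_n(\varepsilon)$ be the infimum of the tolerances reached on $\mathcal P(B,b,1)$ by methods with $n$ evaluations. Put

$$q=\max\Big\{\Big\lfloor\frac n{m-1}\Big\rfloor,\ n-m-s+2\Big\}.$$

There are constants $c,C>0$, independent of $\varepsilon$, such that

$$c\,\varepsilon^{q/(q+1)}\le\xi_n(\varepsilon)\le C\,\varepsilon^{q/(q+1)},\qquad 0<\varepsilon\le1.$$

*Proof.* For $p\ge1$, we have $q\ge p$ if and only if $n\ge n_p$. The upper bound thus follows from Proposition 1. When $q=0$ or $\varepsilon$ is bounded away from zero, it suffices to return $\delta=0$.

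For the lower bound put $p=q+1$. If it fails, there is a sequence of pairs $(\varepsilon,\xi)$ such that $\xi$ is reached and $\xi/\eta_{p-1}\to0$. In particular, $\xi\to0$. For each pair take the polynomial $g$ of Proposition 3 and replace it by its remainder modulo $\chi\psi$. This preserves (C1) and (C2).

By (C1), $|g|$ is bounded away from zero. Along a subsequence, $g/|g|$ tends to a non-zero polynomial $\bar g$ and $1/|g|$ tends to a number $\mu$. Matrices of rank at most a given number form a closed set, so (C2) shows that $\bar g$ is admissible for $(n,p)$.

By (C1), the non-zero polynomial $\mu-z\bar g(z)$ is divisible by $\psi$. The degree $d$ of $\bar g$ therefore satisfies $m-1\le d\le m+s-1$. The right-hand side of (12) is concave in $d$, and its values at these endpoints are $p(m-1)$ and $m+s-2+p$. Hence $n\ge n_p$, so $q\ge p$, a contradiction. □

*Corollary 1*

Let $p\ge1$, $(p-1)/p<\beta<p/(p+1)$ and $D\ge40a(3pm+1)$. For all sufficiently small $\varepsilon$, the least number of evaluations that reaches $\varepsilon^\beta$ on $\mathcal P(B,b,1)$ is $n_p$. The cheaper of FULL($p$) and RESTART($p$) reaches it with at most $n_p+p$ evaluations.

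*Proof.* Apply Theorem 1 with $n=n_p-1$, and Proposition 1. □

These results hold for every non-singular $B$, including symmetric positive definite matrices with condition number close to one. Table I evaluates (1) for $m=15$, a cycle length used in Reference 4.

Table I. Least number of evaluations for a residual of order $\eta_p$ as $\varepsilon\to0$, with $m=15$

| $s$ | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|---|
| 15 | 14 | 28 | 31 | 32 | 33 |
| 40 | 14 | 28 | 42 | 56 | 58 |
| 100 | 14 | 28 | 42 | 56 | 70 |

*Remark 2*

Some assumption on the dimension is necessary. One can approximate the whole Jacobian by $N$ forward differences and refine once with a quotient of order $p$. This gives the order $\eta_p$ with $N+p$ evaluations.

### 5.2. The non-linear problem

Newton's method seldom needs a linear tolerance below $\sqrt\varepsilon$. We now show that a few small eigenvalues can impose a similar cost at the tolerance $1/2$.

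Fix $p\ge2$, an integer $\ell\ge2p$ and $\beta$ with $(p-1)/p<\beta<p/(p+1)$. Let $P$ be the cyclic shift of order $\ell$ and $e_1$ the first coordinate vector. Put

$$\rho=\varepsilon^{\beta/\ell},\qquad\omega=\varepsilon^{1/(p+1)},\qquad A=\operatorname{diag}(B,\rho P),\qquad v=(b,e_1)/\sqrt2.$$

Since $1-\beta>1/(p+1)>2\beta/\ell$, we have

$$\varepsilon^{1-\beta}=o(\omega),\qquad\omega=o(\rho^2),\qquad\sqrt\varepsilon=o(\rho).\tag{13}$$

For small $\varepsilon$, $\|J^{-1}\|=1/\rho$. The condition number is of order $\varepsilon^{-\beta/\ell}$, an arbitrarily small power of $1/\varepsilon$ when $\ell$ is large.

These problems lie within the local convergence theory. Indeed, $\gamma\|J^{-1}\|^2\|F(0)\|\to0$. By Kantorovich's theorem,[16] $F$ has a unique zero in the ball $\mathcal N=\{\|u\|\le\rho/(2\gamma)\}$, and exact Newton iterations converge to it from the origin.

*Theorem 2*

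With these parameters, let $a$ be the order of $A$ and fix $D\ge40a(3pm+1)$. For all sufficiently small $\varepsilon$, consider the task of finding, for every $F\in\mathcal P(A,v,\omega)$, a point

$$u\in\mathcal N\quad\text{with}\quad\|F(u)\|\le\tfrac12\|F(0)\|.$$

Any method that succeeds with probability at least $1/2$ needs at least $\min\{pm,\ m+s\}$ evaluations. One Newton step computed by matrix-free GMRES succeeds with at most $\min\{p(m+\ell),\ m+s+\ell\}$ evaluations.

*Proof*

1. For the lower bound, suppose that $n<\min\{pm,m+s\}$ evaluations suffice along a sequence $\varepsilon\to0$. On $\mathcal N$ we have

$$\|F(u)-F(0)-Ju\|\le\tfrac12\gamma\|u\|^2\le\tfrac12\rho\|u\|.$$

A successful point therefore has $\|u\|\le3\omega/\rho$. By (13), its linear residual is at most $0.51\omega$ for small $\varepsilon$. Proposition 3 applies with $\xi=0.51$.

Write $g=\sum_kg_kz^k$. The first coordinate of the second block in (C1) gives

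$$\Big|1-\sum_{j\ge1}g_{j\ell-1}\rho^{j\ell}\Big|\le\sqrt2\cdot\frac{1.02}{\sqrt3}<0.9.$$

Hence $|g|\ge c\rho^{-\ell}=c\varepsilon^{-\beta}$ for some $c>0$. The distances in (C2) are $O(\varepsilon^{-(p-1)/p})=o(|g|)$. A limit $\bar g$ of $g/|g|$ is thus non-zero, admissible for $(n,p)$ and of degree at most $n$. The first block of (C1) gives $B\bar g(B)b=0$, so $\psi$ divides $\bar g$.

If $\chi\psi$ divides $\bar g$, then $n\ge m+s$. Otherwise the remainder has degree between $m$ and $m+s-1$, and (12) gives $n\ge\min\{pm,m+s-2+p\}$. Both cases contradict the choice of $n$.

2. For the upper bounds, put $r_0=-\tilde F(0)$ and $\zeta(z)=1-(z/\rho)^\ell$. By Lemma 1 and (13), a cycle of fixed length gives a step of norm $O(\omega/\rho)$. This step lies in $\mathcal N$ and its Taylor remainder is $o(\omega)$. The last term in Lemma 1 is also $o(\omega)$. It remains to find a polynomial $f$ with $f(0)=1$ and $\|f(\tilde J)r_0\|=o(\omega)$.

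For CYCLE$(r_0,m+\ell,p)$ take $f=\psi\zeta$. Its coefficients are $O(\varepsilon^{-\beta})$ and $f(J)F(0)=0$. Thus

$$\|f(\tilde J)r_0\|=O\big(\varepsilon^{-\beta}(\eta_p\omega+\varepsilon)\big)=o(\omega).$$

3. For CYCLE$(r_0,m+s+\ell,1)$ take $f=\chi\psi\zeta$. On the circle $|z|=1/(2\|B^{-1}\|)$ the resolvent of $J$ is bounded uniformly for small $\varepsilon$. The spectral projectors $S$ of $J$ and $\tilde S$ of $\tilde J$ for the interior of this circle therefore differ by $O(\sqrt\varepsilon)$.

We have $\chi(J)(I-S)=0$ and $\psi(J)(I-S)F(0)=0$. Since $\tilde S$ commutes with $\tilde J$,

$$\|f(\tilde J)(I-\tilde S)r_0\|\le\|\zeta(\tilde J)\|\,\|\chi(\tilde J)(I-\tilde S)\|\,\|\psi(\tilde J)(I-\tilde S)r_0\|.$$

The three factors are $O(\varepsilon^{-\beta})$, $O(\sqrt\varepsilon)$ and $O(\sqrt\varepsilon\,\omega+\varepsilon)$, so their product is $o(\omega)$.

Finally, $\tilde J\tilde S/\rho=JS/\rho+O(\sqrt\varepsilon/\rho)$, where $\|JS/\rho\|=1$ and $(JS/\rho)^\ell=S$. Hence $\|\zeta(\tilde J)\tilde S\|=o(1)$, and $\|f(\tilde J)\tilde Sr_0\|=o(\omega)$ as well. □

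### 5.3. Long cycles

The preceding theorems use compactness and give no control of the constants as $m$ grows. The next example is uniform in $m$, at the price of a factor of four.

*Theorem 3*

For every $p\ge1$ there are $\nu,\varepsilon_0>0$, depending only on $p$ and $\gamma$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $2\le m\le\varepsilon^{-\nu}$. Let $B$ be the cyclic shift of order $s=pm$. Let $b$ have the entries $p^{-1/2}$ at the multiples of $m$ and zeros elsewhere, and take $D=40s(3pm+1)$. On $\mathcal P(B,b,1)$, FULL($p$) reaches $\xi=\eta_p\varepsilon^{-2\nu}$ with $pm$ evaluations, and every method needs at least $p(m-1)/4$ evaluations to reach it.

*Proof.* Here $\psi=1-z^m$, $\chi=1-z^s$ and $\Lambda=1$. Since $J$ is orthogonal, Lemma 1 with $f=\psi$ bounds the residual of FULL($p$) by $O(m^{3/2}\eta_p)$ when $\nu$ is small. This is at most $\xi$ for small $\varepsilon$.

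Suppose that $n<p(m-1)/4$ evaluations suffice. Apply Proposition 3 with $p'=\lceil p/2\rceil$ in place of $p$. Since $N=O(m^3)$, its constant is polynomial in $m$.

By (C1), adding to $g$ a polynomial of degree less than $m$ and norm at most $2\xi$ makes $g\equiv z^{m-1}\pmod\psi$. Properties (C2) and (C3) remain true with a constant $C'$ that is polynomial in $m$.

Since $\deg g<s$, Definition 3 gives

$$\Delta_{ji}(g)=\sum_{l\ge0}g_{i+j+1+lm}.$$

This is zero for $i+j<m-2$ and one for $i+j=m-2$. The leading minor of order $m-1$ is thus $\pm1$, so the product of the $m-1$ largest singular values is at least one.

Put $k=\lfloor n/p'\rfloor<m-1$. By (C3), the first $k$ singular values are at most $C'\xi/\varepsilon$. By (C2), the others are at most $(C'\xi/\varepsilon)\varepsilon^{1/p'}$. Therefore

$$1\le(C'\xi/\varepsilon)^{m-1}\,\varepsilon^{(m-1-k)/p'}.$$

For small $\varepsilon$ we have $C'\le\varepsilon^{-O(\nu)}$, with an implied constant depending only on $p$ and $\gamma$. Taking logarithms gives

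$$\frac n{m-1}\ge\frac{p'k}{m-1}\ge p'\Big(1-\frac{p'}{p+1}\Big)-O(\nu).$$

The main term is $(p+1)/4$ for odd $p$ and $p(p+2)/(4p+4)$ for even $p$. Both exceed $p/4$, which is a contradiction for small $\nu$. □

## 6. CONCLUSIONS

For a Jacobian made of sufficiently many copies of a fixed matrix, the best order of accuracy of a matrix-free Newton step depends only on $n$, $m$ and $s$. As $\varepsilon\to0$, no method saves more than $p$ evaluations over the better of the two strategies of Choquet and Erhel, in the form given in Section 2.2. For second-order accuracy the doubling of the work is unavoidable. When $s\ge(p-1)m$, the whole factor $p$ is unavoidable, and on the stiff systems of Theorem 2 it is needed even to halve the non-linear residual.

These bounds are consistent with the experiments of Reference 4. There the cycles stop well before termination, so restarts are needed in any case and making them accurate adds little work. Our bounds concern real function values only, and do not apply to automatic differentiation or complex steps. The exact cost when $m$ grows with $1/\varepsilon$ remains open; Theorem 3 determines it up to a constant factor for one family.
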